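\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Private Distributed Data Summarization\\ with Optimal Parsimony and Near-Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consumer in a data marketplace has $m$ validation points and wants $p$ training points that are close to them in Maximum Mean Discrepancy (MMD). The $N$ candidates belong to $K$ owners who do not trust one another. Sarpatwar et al.\ (NeurIPS 2019) gave an $(\epsilon,\delta)$-differentially private protocol whose curator accesses $O(pK^{1/3}\log(1/\delta)/\epsilon)$ candidates. It achieves a $(1-1/e)$-approximation, up to an additive error, when the kernel matrix is almost diagonal. We improve all three of its guarantees. With $L=\ln(N/\delta)$, our protocol (a) accesses at most $p+O(L/\epsilon)$ candidates and collects no bids, (b) is private against every coalition of owners, and (c) comes within $\tilde O(1/(\epsilon\min\{p,m\}))$ of the optimal $\MMD^2$, on arbitrary data in any dimension. We also prove lower bounds. In the usual range of parameters, the number of extra points is optimal up to a constant factor for privacy against coalitions. The dependence of the error on $m$ is optimal up to a constant factor, and its dependence on $p$ up to two logarithmic factors.
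\end{abstract}

\section{Introduction}

Training data is often held by parties other than the one who needs it, and it often describes a different population. A data marketplace therefore has to find, among the records of many sellers, the few that suit a given buyer. It must do this without teaching the sellers about each other's records, and without copying records that the buyer will not use.

For example, a lender entering a new region may have a small sample of local applicants. Banks elsewhere hold many labelled records, only some of which resemble those applicants. The banks will sell the relevant records through a broker. However, they compete with each other, and every unsold record that reaches the broker is a liability.

\citet{sarpatwar} formalized this as distributed summarization with a \emph{parsimonious curator}. In their protocol the view of each single owner is differentially private, and the curator accesses $O(pK^{1/3}\log(1/\delta)/\epsilon)$ source points in expectation to form a summary $D_s$ of size $p$. For the normalized MMD objective $J$, their Theorem~2 states that $J(D_s)\ge(1-1/e)J(\textsc{opt})-\Delta$, where the bound on $\Delta$ includes the term $1/(\epsilon\log p)$. The result requires a seed set and relies on $J$ being submodular. To our knowledge it is the best guarantee so far in this model.

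\textbf{Our Contributions:} We give a protocol in which the curator posts prices and an owner's only action is to hand over a point. Let $L=\ln(N/\delta)$. Theorem~\ref{thm:main} shows the following. (i) The summary satisfies $J(D_s)\ge J(\textsc{opt})-\Delta$ with
\[
\Delta=O\Big(\frac{L\log N\log 2p}{\epsilon p}+\frac{L}{\epsilon m}\Big).
\]
There is no multiplicative loss, no seed set and no assumption on the data. (ii) The joint view of any set of owners is $(\epsilon,\delta)$-differentially private. (iii) The curator never accesses more than $p+O(L/\epsilon)$ source points, whatever the number of owners. Theorems~\ref{thm:lberr} and~\ref{thm:lbpars} show that (i) is optimal up to logarithmic factors, and that the overhead in (iii) is optimal given (ii).

\textbf{Prior Work:}
\textit{MMD Minimization:} \citet{kim} select prototypes by submodular maximization. Kernel herding \citep{chen} and related greedy methods \citep{teymur,pronzato} have additive guarantees without submodularity. They are not private, and they allow a candidate to be chosen repeatedly. We use the herding score, but each point can be bought only once.

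\textit{Jointly Private Allocation:} Privacy against coalitions is a form of joint differential privacy \citep{kearns}. We obtain it by the billboard argument of \citet{hsu14}. Noisy dual prices are used for convex and packing programs by \citet{hsu16} and \citet{huang}, and the latter also give a one-pass algorithm in random order. \citet{yang} compute such prices online by tree aggregation. The bounds in these works depend polynomially on the number of constraints or the number of agents. Here these would be the number of features and $N$, both of which can far exceed $p$.

\textit{Online Optimization in Random Order:} Our pass through the data is a primal--dual method in the spirit of \citet{ad}, whose general error bound decays as the inverse square root of the horizon. We take geometrically growing epochs with a shrinking safety margin from \citet{awy}. Our analysis of a single epoch is a drift-plus-penalty argument \citep{neely}.

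\textit{Private Release of Kernel Means:} \citet{ding} determine rates for private synthetic data in MMD in fixed dimension. Our output must instead consist of the owners' actual records. We use the observation of \citet{ntz} that Gaussian noise matters only through its inner products with the candidates.

\section{Problem Setting}

There are $N$ public \emph{slots}, divided among $K$ owners. A slot is empty or holds a point of $\mathbb R^n$, and at least $p$ slots are nonempty. Points in different slots count as different items even if they are equal as vectors. The consumer gives the trusted curator a validation set $D_v$ of public size $m$. The curator must output a set $D_s$ of $p$ source points.

The kernel $k$ is real, continuous, positive definite and shift invariant, with $k(x,x)=1$. The RBF kernel $\exp(-\gamma\|x-y\|^2)$ used by \citet{sarpatwar} is an example. Let $\Phi$ be the feature map of $k$.

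\textbf{Definition:} For finite datasets $S$ and $D$,
\[
\MMD^2(S,D)=\Big\|\frac1{|S|}\sum_{x\in S}\Phi(x)-\frac1{|D|}\sum_{y\in D}\Phi(y)\Big\|^2 .
\]
For $|S|=p$, the normalized objective is
\[
J(S)=\frac{2}{mp}\sum_{x\in S,\,y\in D_v}k(x,y)-\frac1{p^2}\sum_{x,x'\in S}k(x,x').
\]
Let \textsc{opt} maximize $J$ among sets of $p$ source points. The \emph{error} of $D_s$ is $J(\textsc{opt})-J(D_s)$, which equals $\MMD^2(D_s,D_v)-\MMD^2(\textsc{opt},D_v)$.

\emph{Differential Privacy:} Fix a set $Q$ of owners. Two inputs are neighbors for $Q$ if they differ in one point of $D_v$, or in the content of one slot that does not belong to $Q$. This covers adding, removing and replacing a source point.

\textbf{Definition:} A protocol is $(\epsilon,\delta)$-private against $Q$ if, for all such neighbors $D,D'$ and every event $\mathcal E$ determined by the joint view of $Q$, we have $\PP_D(\mathcal E)\le e^\epsilon\,\PP_{D'}(\mathcal E)+\delta$.

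\emph{Parsimonious Curator Privacy Model:} The owners follow the protocol and answer the curator over private channels, in synchronous steps. They are not shown the summary. A point is \emph{accessed} when its owner hands it to the curator, and every point of $D_s$ must be accessed. A protocol is $\rho$-parsimonious if the curator sees at most $\rho(p+m)$ points, including $D_v$. \citet{sarpatwar} ask for privacy against each single owner, and do not charge for numerical bids.

\emph{Main Problem:} How few points can a private curator access, and how small can the error be?

\textbf{Our Approach:}
The known condition for submodularity of $J$ requires all off-diagonal kernel values to be below $N^{-3}$. For the RBF kernel, any two sets of $p$ points then have objective values within $3N^{-3}$ of each other. To handle data on which the choice matters, we use convexity of $\MMD^2$ instead.

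\emph{Selection by Prices:} Give each point $x$ a \emph{score}: its average similarity to an optimal summary, minus its average similarity to $D_v$. Up to an error of $2/p$ in the scores, that summary consists of the $p$ points of lowest score (Lemma~\ref{lem:ref}). If the curator could post this score function and the right cutoff, the owners could select the summary themselves.

\emph{Challenges:} The curator knows neither, and must learn both while collecting points. Nearly every collected point has to stay in the summary, so early mistakes cannot be discarded. Moreover, the number of points below a cutoff can be estimated from a sample only to within about $\sqrt p$. Buying $\sqrt p$ poor points would already cause error $1/\sqrt p$.

\emph{Our Solution:} The curator visits the slots in random order and posts the score function of the points bought so far.

(a) It deliberately buys at a rate that is too low by a fraction $\kappa$. This distorts the scores by $O(\kappa)$. The missing fraction $\kappa$ is bought at the end in order of increasing estimated score, so the total cost is $O(\kappa^2)$ rather than $O(\kappa)$.

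(b) Whenever the number of visited slots has quadrupled, the curator halves $\kappa$ and recalibrates the cutoff with an ascending price. The price stops rising when it has passed the desired quantile, or when it has brought in a set number of new points. We show that either event locates the cutoff well enough.

\section{The Protocol}\label{sec:protocol}

We add empty slots so that $N\ge4$ is a power of $4$. Let $B=20000$. Let $C_0$, and then $A$, be sufficiently large absolute constants. Set
\[
\ell=1+\log_2N,\quad \xi=\frac{L\ell}{\epsilon},\quad
r=\Big\lceil\frac{C_0L}{\epsilon}\Big\rceil,\quad
\alpha=1+\frac{4\ln(2/\delta)}{\epsilon},\quad \sigma^2=\frac{8\alpha}{\epsilon},\quad h=\frac pN .
\]
Let $H$ be the largest nonnegative integer with $4^HA^2\xi\le p$, or $0$ if there is none. For $0\le j\le H$ put
\[
N_j=4^{j-H}N,\qquad t_j=hN_j,\qquad \tau_j=\tfrac34t_j,\qquad \kappa_j=2^{-j},\qquad w_j=\kappa_jt_j .
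\]
The curator publishes a uniformly random ordering of the slots. We write $x_i$ for the content of position $i$. Block $X_0$ consists of positions $1,\dots,N_0$. For $j\ge1$, block $X_j$ consists of positions $N_{j-1}+1,\dots,N_j$. It contains $\tau_j$ points of an optimal summary on average.

\textbf{The Feature Map $\phi(\cdot)$:} Like \citet{sarpatwar}, we use the random features of \citet{rahimi}. By Bochner's theorem, $k(x,y)=\E\cos(\omega^T(x-y))$ for some random vector $\omega$. The curator publishes $d=\lceil C_0p^2L\rceil$ independent copies of $\omega$, which define the unit vectors
\[
\phi(x)=d^{-1/2}\big(\cos\omega_1^Tx,\ \sin\omega_1^Tx,\ \dots,\ \cos\omega_d^Tx,\ \sin\omega_d^Tx\big).
\]
It then publishes $\hat\mu=\frac1m\big(\sum_{y\in D_v}\phi(y)+\mathcal N(0,\sigma^2I)\big)$. Let $c(x)$ be $\ip{\hat\mu}{\phi(x)}$ clipped to $[-1,1]$.

\textbf{The Running Sums:} Let $a_i=1$ if $x_i$ is sent in Step~\ref{st:send} of Algorithm~\ref{alg:main}, and $a_i=0$ otherwise. In particular, $a_i=0$ for $i\le N_0$ and for empty slots. Define
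\[
(\Sigma_i,z_i)=\sum_{i'\le i}a_{i'}\,(\phi(x_{i'}),1).
\]
These sums are released by the tree mechanism \citep{dnpr,css}. As soon as a dyadic interval $I$ of positions has been visited, the curator publishes $\sum_{i\in I}a_i(\phi(x_i),1)$ with independent $\mathcal N(0,\sigma^2\ell)$ noise in each coordinate. Adding at most $\ell$ such releases gives public estimates $(\hat\Sigma_i,\hat z_i)$.

Let $\Gamma=\frac1p\mathbb Z\cap[-2,2]$. The \emph{estimated score} $\hat s_j(x)$ is the element of $\Gamma$ nearest to $\ip{\hat\Sigma_{N_j}}{\phi(x)}/t_j-c(x)$.

\textbf{Description of the Protocol:} Algorithm~\ref{alg:main} visits block $X_j$ in epoch $j$. At position $i$, with $t=(i-1)h$, the owner tests
\begin{equation}\label{eq:rule}
\ip{\hat\Sigma_{i-1}}{\phi(x_i)}-t\,c(x_i)
+B^2\big(\hat z_{i-1}-\hat z_{N_{j-1}}-(1-\kappa_j)(t-t_{j-1})\big)\ \le\ t\lambda_j .
\end{equation}
The first two terms are $t$ times the current score, and $\lambda_j$ is the cutoff. The third term makes the test stricter when purchases are ahead of schedule. The curator can evaluate the stopping statistic $f$ of each sweep, because it holds every point that has been called.

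\begin{algorithm}[t]
\caption{Summarization by posted prices.}\label{alg:main}
\begin{algorithmic}[1]
\State Publish $\phi$, $\hat\mu$ and the ordering. Visit $X_0$ without buying. Set $\lambda_1=0$.
\For{$j=1,\dots,H$}
\For{$i=N_{j-1}+1,\dots,N_j$}
\State\label{st:send} The owner sends $x_i$ if \eqref{eq:rule} holds. The curator updates the running sums.
\EndFor
\State\label{st:cal} If $j<H$, set $\lambda_{j+1}\gets\textsc{Sweep}(X_j,\hat s_j,f)$, where, counting within this sweep,
\Statex \hspace{4em}$f=\max\{\#\text{called}-(\tau_j-\tfrac38w_j),\ \ \#\text{newly sent}-\tfrac12w_j\}$.
\EndFor
\State\label{st:last} Run $\textsc{Sweep}(\text{all slots},\hat s_H,f)$ with $f=\#\{\text{points received since the start}\}-p-r$.
\State \Return the first $p$ points received.
\Statex\hrulefill
\Procedure{Sweep}{$X,\hat s,f$}
\State Secretly draw $\nu_0\sim\mathrm{Lap}(8/\epsilon)$.
\For{$(\lambda,i)\in\Gamma\times X$ in increasing lexicographic order}
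\State Announce $(\lambda,i)$. If position $i$ is nonempty and $\hat s(x_i)=\lambda$, then $x_i$ is \emph{called}.
\State The owner of a called point sends it, unless it was sent before.
\State Secretly draw $\nu\sim\mathrm{Lap}(16/\epsilon)$. If $f+\nu\ge\nu_0$, stop and \Return $\lambda$.
\EndFor
\State \Return $2$.
\EndProcedure
\Statex\hrulefill
\Statex \emph{Safeguards:} Step~\ref{st:last} does not stop before $p$ points have been received. If $p+2r+1$ points are ever received, the protocol ends at once and returns the first $p$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $L=\ln(N/\delta)$. On every input, Algorithm~\ref{alg:main} returns $p$ source points and has the following guarantees.

\noindent\textbf{(Differential Privacy)} It is $(\epsilon,\delta)$-private against every set of owners.

\noindent\textbf{(Approximation Guarantee)} With probability at least $1-\delta/N$, and also in expectation,
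\[
J(D_s)\ \ge\ J(\textsc{opt})-O\Big(\frac{L\log N\log 2p}{\epsilon p}+\frac{L}{\epsilon m}\Big).
\]

\noindent\textbf{(Parsimoniousness Guarantee)} The curator always receives at most $p+O(L/\epsilon)$ source points, and no other message from the owners. The protocol is therefore $\big(1+O(\frac{L}{\epsilon(p+m)})\big)$-parsimonious.

\noindent The implied constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\textbf{Differences between \textsc{Sweep} and \textsc{PrivAuction}:} In the auction of \citet{sarpatwar}, a losing bid affects the ranks of other owners in every round in which it is made. Balancing this repeated privacy loss against extra purchases produces the factor $K^{1/3}$. In our protocol a point affects $\ell$ tree releases and at most two sweeps, regardless of $K$ and $p$.

\section{Lower Bounds}

Both results concern the RBF kernel and $K=N$ owners with one point each. They allow arbitrary bids and other messages free of charge. We use only that summary points are accessed, and that an owner knows whether its own point was accessed. The first result needs only privacy against single owners, so it applies to the original model.

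\begin{theorem}\label{thm:lberr}
There is an absolute constant $c_0>0$ with the following property. Let $p,m\ge1/c_0$ be powers of two, let $n\ge N$, and let $\epsilon\in(0,1]$. Suppose a protocol is $(\epsilon,\delta)$-private against each single owner, and accesses at most $M$ source points in expectation on every input. If $\zeta=M/N+\delta/\epsilon\le c_0$, then on some input its expected error is at least
\[
c_0\min\Big\{1,\ \frac{\ln(1/\zeta)}{\epsilon\min\{p,m\}}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lbpars}
There is an absolute constant $C_1$ with the following property. Let $N\ge C_1p$, $\epsilon\in(0,1]$ and $\delta>0$. Suppose a protocol is $(\epsilon,\delta)$-private against every set of owners, has expected error at most $1/4$ on every input, and never accesses more than $p+r'$ source points, for an integer $r'\ge0$. Then
\[
r'+1\ \ge\ \frac1{16}\min\Big\{p,\ \frac1\epsilon\ln\frac{\epsilon}{16\delta}\Big\}.
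\]
\end{theorem}

Consider the usual range $N^{-O(1)}\le\delta\le\min\{1/N,\epsilon^2\}$ and $\min\{p,m\}\ge L/\epsilon$. There Theorems~\ref{thm:main} and~\ref{thm:lbpars} show that the optimal number of accessed points is $p+\Theta(L/\epsilon)$. Theorem~\ref{thm:lberr} gives error $\Omega(L/(\epsilon p)+L/(\epsilon m))$ even for a curator that may access $N^{0.9}$ points. The proofs, in Appendices~\ref{app:lberr} and~\ref{app:lbpars}, are packing arguments in the style of \citet{ht}.

\section{Discussion}

A private curator needs to see hardly more than the summary it delivers, and it can still achieve nearly the best possible error. A factor $\log N\log p$ remains between our bounds in their dependence on $p$. The error lower bound uses high dimension, and better rates may hold in fixed dimension.

Our results are theoretical, and the constants are large. The protocol runs in polynomial time, but it takes $O(pN)$ steps, almost all silent, where the earlier protocol takes $p$ rounds of bidding. The curator is still trusted: an owner's silence tells it that a point failed the posted test.

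\appendix

\section{Known Results}

\begin{fact}[{\citealp[Theorem 3.23]{dr}}]\label{f:at}
Let $f_1,f_2,\dots$ be queries of sensitivity $1$. Let $\nu_0\sim\mathrm{Lap}(2/\epsilon_0)$ and $\nu_1,\nu_2,\ldots\sim\mathrm{Lap}(4/\epsilon_0)$ be independent. Releasing the first $i$ with $f_i+\nu_i\ge\nu_0$, or the fact that there is none, is $(\epsilon_0,0)$-differentially private.
\end{fact}

\begin{fact}[\citealp{mironov}]\label{f:rdp}
The R\'enyi divergence of order $\alpha>1$ has the following properties.
(a) Between $\mathcal N(\mu,\varsigma^2I)$ and $\mathcal N(\mu',\varsigma^2I)$ it equals $\alpha\|\mu-\mu'\|^2/(2\varsigma^2)$.
(b) For an $(\epsilon_0,0)$-private release on neighboring inputs it is at most $\epsilon_0$.
(c) If the conditional laws of the $i$th release have divergence at most $\rho_i$ for every history, then the joint laws have divergence at most $\sum_i\rho_i$.
(d) Divergence at most $\rho$ implies the privacy inequality with parameters $\big(\rho+\frac{\ln(1/\delta')}{\alpha-1},\,\delta'\big)$, for every $\delta'\in(0,1)$.
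\end{fact}

\begin{fact}[{Bernstein form of \citealp[Theorem 3.4]{pinelis}}]\label{f:bern}
Let $M_i$ be a martingale in a Euclidean space, with $M_0=0$ and increments of norm at most $b$. Let $W_i$ be the sum of the conditional second moments of the first $i$ increments. For $y,v>0$,
\[
\PP\big(\exists i:\ \|M_i\|\ge y,\ W_i\le v\big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).
\]
\end{fact}

The version with the condition $W_i\le v$ follows by stopping the martingale just before the predictable process $W_i$ exceeds $v$. We also use group privacy. If $D$ and $D'$ are joined by at most $g$ neighboring steps, then iterating the definition gives
\begin{equation}\label{eq:group}
\PP_D(\mathcal E)\le e^{\epsilon g}\big(\PP_{D'}(\mathcal E)+\delta/\epsilon\big).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We analyze the protocol without its safeguards, and restore them at the end. Let $\beta=\delta/(8N)$. Until the final proof, constants in $O(\cdot)$ may depend on $B$ and $C_0$, but not on $A$. For a function $g$ and a set $S$ we write $g(S)=\sum_{x\in S}g(x)$.

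\subsection{Privacy}

\begin{lemma}\label{lem:priv}
Without the safeguards, the protocol is $(\epsilon,\delta/2)$-private against every set of owners.
\end{lemma}

\begin{proof}
Whether and when a point is called or sent is determined by that point, its position and the public transcript. The view of a set of owners is therefore a function of their own data and the transcript. So it suffices to show that the transcript is private.

Fix $\phi$ and the ordering, which do not depend on the data. Suppose two inputs differ at position $i$. Given the same history, all other positions behave identically on both inputs. Hence only the following releases have different conditional laws.

First, there are the $\ell$ tree releases whose intervals contain $i$. Their means differ by at most $2$ in norm, so together they contribute divergence at most $2\alpha/\sigma^2=\epsilon/4$.

Second, there are the sweep of the block containing $i$, if any, and the last sweep. At each step of a sweep, every count in $f$ differs by at most $1$ between the inputs, and so does $f$. By Fact~\ref{f:at}, each of these sweeps contributes at most $\epsilon/4$.

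If the inputs differ in $D_v$ instead, only $\hat\mu$ has a different conditional law, and it contributes at most $2\alpha/\sigma^2$. In both cases the total divergence is at most $3\epsilon/4$. Since $\ln(2/\delta)/(\alpha-1)=\epsilon/4$, Fact~\ref{f:rdp}(d) completes the proof.
\end{proof}

\subsection{A Reference Summary}

For $|S|=p$ define $F(S)=\|\phi(S)/p\|^2-2c(S)/p$.

\begin{lemma}\label{lem:feat}
With probability at least $1-\beta/2$, every set $S$ of $p$ source points satisfies $|F(S)+J(S)|\le 3/p+O(L/(\epsilon m))$.
\end{lemma}

\begin{proof}
For source points $x,x'$, both $\ip{\phi(x)}{\phi(x')}$ and $\ip{\phi(x)}{\phi(D_v)/m}$ are averages of $d$ independent variables in $[-1,1]$. Their means are $k(x,x')$ and $\frac1m\sum_{y\in D_v}k(x,y)$. By Hoeffding's inequality and a union bound, all of them are within $1/p$ of their means, except with probability $\beta/4$.

The noise in $\ip{\hat\mu}{\phi(x)}$ is $\mathcal N(0,\sigma^2/m^2)$, and $\sigma=O(\sqrt L/\epsilon)$. It is therefore $O(L/(\epsilon m))$ for all source points $x$, except with probability $\beta/4$. Clipping does not increase the error. Averaging over $S$ gives the claim.
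\end{proof}

From now on we condition on arbitrary values of $\phi$ and $\hat\mu$. The ordering is still uniform. Let $P$ minimize $F$ among sets of $p$ source points, with ties broken independently of the ordering. Let $u=\phi(P)/p$, and define the \emph{score}
\[
s(x)=\ip{u}{\phi(x)}-c(x)+\tfrac2p\,\mathbf 1[x\notin P]\ \in[-2,4].
\]

\begin{lemma}\label{lem:ref}
If $y\in P$ and $x\notin P$, then $s(y)\le s(x)$. For every set $S$ of $p$ source points,
\begin{equation}\label{eq:expand}
F(S)-F(P)\le\|\phi(S)/p-u\|^2+\tfrac2p\big(s(S)-s(P)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $s^0(x)=\ip u{\phi(x)}-c(x)$. Expanding the square gives equality in \eqref{eq:expand} with $s^0$ in place of $s$. The inequality follows because $s\ge s^0$, with equality on $P$. For $S=P-y+x$, the equality and the optimality of $P$ give $0\le4/p^2+\frac2p(s^0(x)-s^0(y))$. This is the first claim.
\end{proof}

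List the source points by increasing score, with $P$ first. Let $s_{(q)}$ be the $q$th score, and let $P_q$ be the set of the first $q$ points.

Assume $H\ge1$ until further notice. Then $t_0\ge A^2\xi$, and for $1\le j\le H$,
\begin{equation}\label{eq:scales}
\kappa_jw_j=t_0,\qquad w_j^2=t_0t_j,\qquad w_j=2w_{j-1},\qquad 1\le L\le\xi\le\sqrt{\xi t_j}\le w_j/A .
\end{equation}
In particular, $r=O(w_j/A)$.

\textbf{The Target Cutoff:} Epoch $j$ aims at the rank $(1-\kappa_j)p$. Put
\[
q_j^-=\lceil p(1-\kappa_j-\kappa_j/B)\rceil,\qquad q_j^+=\lfloor p(1-\kappa_j+\kappa_j/B)\rfloor .
\]
Since $p\kappa_j\ge w_j\ge A$, we have $1\le q_j^-<q_j^+\le p$. Let $\lambda_j^\circ$ be the point of $[s_{(q_j^-)},s_{(q_j^+)}]$ nearest to $\lambda_j$. Let $q_j$ be the least integer in $[q_j^-,q_j^+-1]$ with $s_{(q_j)}\le\lambda_j^\circ\le s_{(q_j+1)}$. We will prove by induction that
\begin{equation}\label{eq:inv}
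\|\Sigma_{N_{j-1}}-t_{j-1}u\|\le5w_j\qquad\text{and}\qquad|\lambda_j-\lambda_j^\circ|\le B\kappa_j .
\end{equation}
This holds for $j=1$, because $\Sigma_{N_0}=0$, $\|u\|\le1$, $\lambda_1=0$ and $|\lambda_1^\circ|\le4$.

\textbf{Notation for One Epoch:} When $j$ is fixed, we drop it from $\kappa,w,\tau,q$ and $\lambda^\circ$, and we set $\eta=\lambda_j-\lambda^\circ$. Let $S_j$ be the set of points sent in Step~\ref{st:send} of epoch $j$. Let $V_j$ be the set newly sent in Step~\ref{st:cal}, with $V_H=\emptyset$. For every position $i$ put
\[
\psi_i=(\phi(x_i),B),\qquad o_i=\mathbf 1[x_i\in P_q],\qquad y_i=o_i\psi_i .
\]
At an empty slot $a_i=o_i=0$, and terms multiplied by these indicators are read as $0$. For $N_{j-1}\le i\le N_j$, define the residual
\[
R_i=\Big(\Sigma_i-ih\,u,\ \ B\big(z_i-z_{N_{j-1}}-(1-\kappa)(ih-t_{j-1})\big)-ih\,\eta/B\Big).
\]
Then $R_i-R_{i-1}=a_i\psi_i-hv$, where $v=(u,\ B(1-\kappa)+\eta/B)$. Also put $\bar v=(\phi(P_q)/p,\ Bq/p)$.

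Let $\mathcal F_i$ be generated by all the noise variables and the first $i$ slots of the ordering. The cutoff $\lambda_j$, and hence $q$, is $\mathcal F_{N_{j-1}}$-measurable, and $R_i$ is $\mathcal F_i$-measurable. For $i\in X_j$ let $\bar y_i=\E[y_i\mid\mathcal F_{i-1}]$.

\subsection{Concentration}

\begin{lemma}\label{lem:conc}
With probability at least $1-\beta/2$, the following hold for all $1\le j\le H$.
\begin{enumerate}
\item[(a)] $|\ip{\hat\Sigma_i-\Sigma_i}{\phi(x)}|+|\hat z_i-z_i|=O(\xi)$ for all $i$ and all source points $x$. Also, $|\nu-\nu_0|\le r$ at every step of every sweep.
\item[(b)] $|P_{q'}\cap X_j|=\tau q'/p+O(w/A)$ for all $q'\le p$.
\item[(c)] $\sum_{i\in X_j}\|\bar y_i-h\bar v\|=O(w/A)$.
\item[(d)] Every partial sum of $\sum_{i\in X_j}\mathbf 1[\|R_{i-1}\|\le10w]\,\ip{R_{i-1}}{y_i-\bar y_i}$ is $O(w^2/A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use polynomially many tail bounds in $N$. Each fails with probability $e^{-CL}$ for a constant $C$ that we may choose, so the total failure probability can be made at most $\beta/2$.

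(a) Each of the two errors is a centered Gaussian of variance at most $\sigma^2\ell^2$, and $\sigma\ell\sqrt L=O(\xi)$. Every Laplace variable is at most $r/2$ in absolute value if $C_0$ is large.

(b) Fix $q'\le p$ and an interval $I$ of positions. Sample each slot independently with probability $|I|/N$. The most likely sample size is $|I|$, so it has probability at least $1/(N+1)$. Conditioned on this size, the sample has the law of the set of slots placed in $I$. Apply Fact~\ref{f:bern} to the independent sample, with increment bound $\sqrt2$ and variance bound $2h|I|$, and pay a factor $N+1$ for the conditioning. We obtain, simultaneously for all $q'$ and $I$,
\begin{equation}\label{eq:perm}
\Big\|\sum_{i\in I:\ x_i\in P_{q'}}(\phi(x_i),1)-\frac{|I|}{N}\big(\phi(P_{q'}),q'\big)\Big\|=O\big(\sqrt{h|I|L}+L\big).
\end{equation}
Take $I=X_j$, for which $h|I|=\tau$, and use \eqref{eq:scales}.

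(c) The vector $\bar y_i$ is the average of $y_i,\dots,y_N$. Apply \eqref{eq:perm} with $q'=q$ to these $n_i=N-i+1$ positions. This gives $\|\bar y_i-h\bar v\|=O(\sqrt{hL/n_i}+L/n_i)$. As $i$ ranges over $X_j$, the $n_i$ are at most $N_j$ distinct positive integers. The sum is therefore $O(\sqrt{t_jL}+L\ell)=O(w/A)$.

(d) The terms are martingale differences of size $O(w)$, with conditional variance $O(w^2)\,\PP(o_i=1\mid\mathcal F_{i-1})$. By the last coordinate in (c), these probabilities sum to $O(t_j)$. Fact~\ref{f:bern}, with variance bound $O(w^2t_j)$, bounds the partial sums by $O(w\sqrt{t_jL}+wL)=O(w^2/A)$.
\end{proof}

The next four lemmas assume the event of Lemma~\ref{lem:conc}, and that $A$ is large.

\subsection{Analysis of an Epoch}

We first show that the points bought in epoch $j$ are nearly as good as $P_q\cap X_j$. Let $T_j$ be the symmetric difference of $S_j$ and $P_q\cap X_j$.

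\begin{lemma}\label{lem:epoch}
If \eqref{eq:inv} holds for $j$, then:
\begin{enumerate}
\item[(a)] $\|\Sigma_{N_j}-t_ju\|\le10w$;
\item[(b)] $\big||S_j|-(\tau-\frac34w)\big|\le11w/B$;
\item[(c)] $\sum_{x\in T_j}|s(x)-\lambda^\circ|\le200t_0$;
\item[(d)] $|\hat s_j(x)-s(x)|\le11\kappa$ for every source point $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, $\|R_{N_{j-1}}\|\le5w+\kappa t_{j-1}=5.25w$. By \eqref{eq:inv} and the choice of $q$,
\[
\|\bar v-v\|\le(1-q/p)+B\,|q/p-(1-\kappa)|+|\eta|/B\le2\kappa+\kappa+\kappa .
\]
Since $4\kappa\tau=3w$, Lemma~\ref{lem:conc}(c) gives
\begin{equation}\label{eq:drift}
\sum_{i\in X_j}\|\bar y_i-hv\|\le3w+O(w/A).
\end{equation}

Consider a nonempty position $i\in X_j$, and let $t=(i-1)h\in[t_{j-1},p]$. By Lemma~\ref{lem:conc}(a), the left side of \eqref{eq:rule} minus its right side is
\[
\theta_i=\ip{R_{i-1}}{\psi_i}+t\,(s(x_i)-\lambda^\circ)+O(\xi).
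\]
We have $a_i=1$ exactly when $\theta_i\le0$, so $(a_i-o_i)\theta_i\le0$. Scores are at most $\lambda^\circ$ on $P_q$ and at least $\lambda^\circ$ outside it. Hence
\[
\Lambda_i:=(a_i-o_i)(s(x_i)-\lambda^\circ)=|a_i-o_i|\,|s(x_i)-\lambda^\circ|\ge0 .
\]
It follows that
\[
\ip{R_{i-1}}{a_i\psi_i}+t_{j-1}\Lambda_i\le\ip{R_{i-1}}{y_i}+O(\xi)(a_i+o_i).
\]
This also holds at empty positions, with $\Lambda_i=0$. Since $\|a_i\psi_i-hv\|^2=O(a_i+h)$, we obtain
\begin{equation}\label{eq:step}
\begin{split}
\tfrac12\|R_i\|^2-\tfrac12\|R_{i-1}\|^2+t_{j-1}\Lambda_i
\le{}&\ip{R_{i-1}}{y_i-\bar y_i}+\ip{R_{i-1}}{\bar y_i-hv}\\
&+O(\xi)(a_i+o_i+h).
\end{split}
\end{equation}

We now show by induction on $i$ that $\|R_i\|\le10w$ throughout the epoch. Suppose this holds up to $i-1$. The last coordinate of $R_{i-1}$ shows that at most $\tau+11w/B+1$ points have been bought in this epoch, up to and including position $i$. By Lemma~\ref{lem:conc}(b), the $o_i$ sum to $O(t_j)$ over the epoch. The last terms of \eqref{eq:step} therefore sum to $O(\xi t_j)=O(w^2/A^2)$. Sum \eqref{eq:step} up to $i$, using Lemma~\ref{lem:conc}(d) and \eqref{eq:drift}:
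\[
\tfrac12\|R_i\|^2+t_{j-1}\sum_{N_{j-1}<i'\le i}\Lambda_{i'}\le\tfrac12(5.25w)^2+30w^2+O(w^2/A)\le50w^2 .
\]
This completes the induction.

Take $i=N_j$. The first component of $R_{N_j}$ gives (a). The last coordinate gives (b), because $(1-\kappa)\tau=\tau-\frac34w$ and $t_j|\eta|/B\le w$. Part (c) follows from $50w^2/t_{j-1}=200t_0$. Finally, $\ip u{\phi(x)}-c(x)$ lies in $[-2,2]$. So (a) and Lemma~\ref{lem:conc}(a) give $|\hat s_j(x)-s(x)|\le(10w+O(\xi))/t_j+3/p\le11\kappa$.
\end{proof}

The bounds in Lemma~\ref{lem:epoch}(c) and (d) do not grow with $B$, although \eqref{eq:inv} allows the cutoff to be wrong by $B\kappa$. This is why a sweep can improve the cutoff.

\begin{lemma}\label{lem:cal}
If \eqref{eq:inv} holds for some $j<H$, then it holds for $j+1$, and $|V_j|\le w/2+r+1$.
\end{lemma}

\begin{proof}
The first part of \eqref{eq:inv} for $j+1$ is Lemma~\ref{lem:epoch}(a). For the second part, write $q^\pm=q_{j+1}^\pm$ and $\lambda'=\lambda_{j+1}$. Lemma~\ref{lem:conc}(b) gives
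\begin{equation}\label{eq:window}
|P_{q^\pm}\cap X_j|=\tau-\tfrac38w\pm\tfrac{3w}{8B}+O(w/A).
\end{equation}
The statistic $f$ is negative initially, and it grows by at most $1$ per step. If every point of $X_j$ were called, \eqref{eq:window} would give $f>r$. So the sweep stops, and by Lemma~\ref{lem:conc}(a) it stops with $-r\le f\le r+1$. This bounds $|V_j|$. By Lemma~\ref{lem:epoch}(d), called points have score at most $\lambda'+11\kappa$, and uncalled points of $X_j$ have score at least $\lambda'-11\kappa$.

At most $\tau-\frac38w+r+1$ points are called. By \eqref{eq:window}, some point of $P_{q^+}\cap X_j$ is uncalled. Therefore $\lambda'\le s_{(q^+)}+11\kappa$. For a lower bound on $\lambda'$, the inequality $f\ge-r$ leaves two cases.

\emph{Case 1: at least $\tau-\frac38w-r$ points are called.} By \eqref{eq:window}, one of them lies outside $P_{q^-}$. Hence $s_{(q^-)}\le\lambda'+11\kappa$.

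\emph{Case 2: $|V_j|\ge w/2-r$.} Let $Z=\{x\in T_j:|s(x)-\lambda^\circ|>4000\kappa\}$. Lemma~\ref{lem:epoch}(c) and $t_0=\kappa w$ give $|Z|\le w/20$. So we can choose $x\in V_j\setminus Z$. Since $x\notin S_j$, either $x\notin P_q$ or $x\in T_j\setminus Z$. In both cases $s(x)\ge\lambda^\circ-4000\kappa$. As $x$ was called, $\lambda^\circ\le\lambda'+4011\kappa$.

Every point of $S_j\setminus Z$ lies in $P_q$ or in $T_j\setminus Z$, so its score is at most $\lambda^\circ+4000\kappa$. Hence all points of the disjoint union $(S_j\setminus Z)\cup V_j$ have score at most $\lambda'+8011\kappa$. Their number is at least
\[
\tau-\tfrac34w-\tfrac{11}{B}w-\tfrac1{20}w+\tfrac12w-r\ \ge\ \tau-0.31w\ >\ |P_{q^-}\cap X_j| .
\]
One of them lies outside $P_{q^-}$, so $s_{(q^-)}\le\lambda'+8011\kappa$.

In both cases, $\lambda'$ is within $8011\kappa_j\le B\kappa_{j+1}$ of the interval $[s_{(q^-)},s_{(q^+)}]$.
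\end{proof}

\subsection{Completing the Summary}

By induction, Lemma~\ref{lem:epoch} applies to every epoch. Let $G=\bigcup_j(S_j\cup V_j)$ be the set received before the last sweep. We show that none of it has to be discarded.

\begin{lemma}\label{lem:extend}
There is a set $G'\supseteq G$ of exactly $p$ source points with $s(G')\le s(P)+222Ht_0$.
\end{lemma}

\begin{proof}
Fix $j$ and let $G_j=S_j\cup V_j$. By Lemmas~\ref{lem:epoch}(b), \ref{lem:cal} and~\ref{lem:conc}(b),
\[
|G_j|\le\tau-\tfrac14w+\tfrac{11}Bw+r+1\le|P\cap X_j| .
\]
So we can give each $x\in G_j\setminus P$ its own partner $y\in(P\cap X_j)\setminus G_j$. We bound the sum of $s(x)-s(y)$ over these pairs.

If $x\in S_j$, write the difference as $(s(x)-\lambda^\circ)+(\lambda^\circ-s(y))$. Here $x\in T_j$. Also, either $y\in T_j$, or $y\notin P_q$ and the second term is nonpositive. By Lemma~\ref{lem:epoch}(c), these pairs contribute at most $200t_0$.

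If $x\in V_j$, then $x$ was called in the sweep of $X_j$ and $y$ was not. Thus $\hat s_j(x)\le\hat s_j(y)$, and $s(x)-s(y)\le22\kappa$. Since $|V_j|\le w$, these pairs contribute at most $22t_0$.

To obtain $G'$, start from $P$ and replace each partner $y$ by its $x$, in every block.
\end{proof}

\begin{lemma}\label{lem:final}
The curator receives between $p$ and $p+2r$ points in total, and
\[
F(D_s)-F(P)\le(232+444H)\,t_0/p .
\]
\end{lemma}

\begin{proof}
The last sweep starts with $|G|\le p$ points. By Lemma~\ref{lem:conc}(a), it cannot stop while $f<-r$, and it stops once $f\ge r$. If it never stops, it receives all source points, of which there are at least $p$. Since $f$ is an integer that grows by at most $1$ per step, the first claim follows.

Let $S=\bigcup_jS_j\subseteq G$. We have $p=t_0+\sum_{j\ge1}\tau_j$ and $w_0=t_0$. Lemma~\ref{lem:epoch}(b) therefore gives
\[
p-|G|\le p-|S|\le\sum_{j=0}^Hw_j\le2w_H .
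\]
The set $D_s\setminus G$ consists of $p-|G|$ points of lowest estimated score outside $G$. Hence $\hat s_H(D_s\setminus G)\le\hat s_H(G'\setminus G)$. By Lemmas~\ref{lem:epoch}(d) and~\ref{lem:extend},
\[
s(D_s)\le s(G')+22\kappa_H\cdot2w_H\le s(P)+(44+222H)\,t_0 .
\]
Since $\phi(S)=\Sigma_N$ and $t_H=p$, Lemma~\ref{lem:epoch}(a) gives
\[
\|\phi(D_s)-pu\|\le10w_H+2w_H=12\sqrt{t_0p}.
\]
Substituting the last two bounds into \eqref{eq:expand} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $A$ large enough for the lemmas above. Lemma~\ref{lem:final} also holds when $H=0$, with probability at least $1-\beta/2$. In that case $G=\emptyset$, so its first claim needs only the bound on the Laplace noise. Its second claim is immediate, because $t_0=p$ and $F$ takes values in $[-2,3]$. So on every input, the conclusions of Lemmas~\ref{lem:feat} and~\ref{lem:final} hold together with probability at least $1-\beta$. When they hold, the safeguards do not act.

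\emph{Privacy.} The safeguards change the law of any view by at most $\beta$ in total variation. By Lemma~\ref{lem:priv}, the protocol is $(\epsilon,\delta')$-private with $\delta'=\delta/2+(1+e^\epsilon)\beta\le\delta$.

\emph{Approximation.} We have $F(P)\le F(\textsc{opt})$, $t_0<4A^2\xi$ and $H\le\log_4p$. With probability at least $1-\beta$, the error is therefore
\[
O\Big(\frac{\xi\log 2p}{p}+\frac{L}{\epsilon m}\Big).
\]
The error never exceeds $4$, and $\beta\le1/p$, so the same bound holds in expectation.

\emph{Parsimoniousness.} The safeguards ensure that the number of points received always lies between $p$ and $p+2r+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lberr}}\label{app:lberr}

Rescale so that $\gamma=1$. Let $g$ be the largest power of two that is at most $\min\{p/6,\ m/6,\ \ln(1/\zeta)/(2\epsilon)\}$, and let $U=\lfloor N/p\rfloor-1$. Since $M\ge p$, we have $N/p\ge1/\zeta$. By taking $c_0$ small, we may assume that $g$ and $U$ exceed any given constant and that $pU\ge N/2$. It suffices to prove a lower bound of $\Omega(g/\min\{p,m\})$.

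\textbf{The Input:} Let $b=m/g$ if $m\le p$, and $b=p/(2g)$ otherwise. In both cases $b$ divides $p$. Choose orthonormal vectors $\mathbf e_0$ and $\mathbf e_{a,l}$, for $a\in[b]$ and $l\in[U]$. The \emph{catalog} occupies $pU$ fixed slots, and contains $p/b$ copies of each $-\mathbf e_{a,l}$. Draw $l_1,\dots,l_b$ independently and uniformly from $[U]$.
\begin{itemize}
\item If $m\le p$, then $D_v$ consists of $g$ copies of each $-\mathbf e_{a,l_a}$.
\item If $m>p$, then $D_v$ consists of copies of the origin. For each $a$, another $g$ fixed slots hold $\frac12\mathbf e_{a,l_a}$. We call these $p/2$ points \emph{anchors}.
\end{itemize}
All remaining slots hold $\mathbf e_0$. A catalog point is \emph{matching} if it equals $-\mathbf e_{a,l_a}$ for some $a$. Let $Y$ be the number of matching points in the summary.

\begin{lemma}\label{lem:few}
$\E Y\le2\sqrt\zeta\,p$.
\end{lemma}

\begin{proof}
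Let $x$ be a catalog point of type $(a,l)$. Resampling $l_a$ changes at most $g$ points, none of which belongs to the owner of $x$. By \eqref{eq:group},
\[
\PP(x\text{ is accessed}\mid l_a=l)\le e^{\epsilon g}\big(\PP(x\text{ is accessed})+\delta/\epsilon\big).
\]
Multiply by $\PP(l_a=l)=1/U$ and sum over the catalog. This gives $\E Y\le e^{\epsilon g}(M/U+p\delta/\epsilon)\le\zeta^{-1/2}\cdot2p\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lberr}]
\emph{The case $m\le p$.} The $p$ matching points form a summary with $\MMD^2=0$. Any two distinct locations have kernel value $e^{-2}$. So $\MMD^2$ equals $1-e^{-2}$ times the squared Euclidean distance between the two normalized histograms. If the summary has $Y_a$ copies of $-\mathbf e_{a,l_a}$, then
\[
\MMD^2(D_s,D_v)\ge(1-e^{-2})\sum_a\Big(\frac1b-\frac{Y_a}p\Big)^2\ge\frac{1-e^{-2}}{b}\Big(1-\frac{2Y}p\Big).
\]
By Lemma~\ref{lem:few}, the expected error is $\Omega(1/b)=\Omega(g/m)$.

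\emph{The case $m>p$.} Write $\Phi(x)=k(x,0)\Phi(0)+\Phi^\perp(x)$, where $\Phi^\perp(x)$ is orthogonal to $\Phi(0)$. Then
\begin{gather*}
\ip{\Phi^\perp(x)}{\Phi^\perp(y)}=e^{-\|x\|^2-\|y\|^2}\big(e^{2\ip xy}-1\big),\\
\MMD^2(S,D_v)=\Big(1-\frac1p\sum_{x\in S}k(x,0)\Big)^2+\frac{\|\Phi^\perp(S)\|^2}{p^2}.
\end{gather*}
Orthogonal points thus have orthogonal images under $\Phi^\perp$, and all images have norm at most $1$. The image of an anchor has squared norm $v_0=1-e^{-1/2}$. Its inner product with the image of a matching point in the same direction is $-\chi$, where $\chi=e^{-5/4}(1-e^{-1})$.

Suppose $D_s$ omits $j$ anchors. The first term of $\MMD^2$ is $(\mu_0+\mu_1j/p)^2$, where $\mu_0=1-(e^{-1/4}+e^{-1})/2$ and $\mu_1=e^{-1/4}-e^{-1}$. Since $2\mu_0\mu_1>1/3$, it is at least $\mu_0^2+j/(3p)$. The second term is at least $\big(v_0(bg^2-2gj)-2\chi gY\big)/p^2$. Because $g\le p/6$, the terms involving $j$ have a nonnegative sum. Hence
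\[
\MMD^2(D_s,D_v)\ge W-\frac{2\chi gY}{p^2},\qquad\text{where } W=\mu_0^2+\frac{v_0bg^2}{p^2}.
\]

For comparison, form a summary as follows. Take all anchors. For each $a$, take $g'=\lfloor\chi g\rfloor$ matching points, and take $g-g'$ catalog points spread as evenly as possible over the $U-1$ types $(a,l)$ with $l\ne l_a$. This summary has $2bg=p$ points. For large $g$ and $U$, its $\MMD^2$ is at most
\[
W+\frac b{p^2}\Big(g'^2-2\chi gg'+g\Big(\frac g{U-1}+1\Big)\Big)\le W-\frac{b\chi^2g^2}{2p^2}=W-\frac{\chi^2g}{4p}.
\]
By Lemma~\ref{lem:few}, the expected error is at least $(\chi^2/4-4\chi\sqrt\zeta)\,g/p=\Omega(g/p)$.

In both cases, some fixed choice of $l_1,\dots,l_b$ attains the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:lbpars}}\label{app:lbpars}

The idea is that a coalition knows how many points it has supplied. It therefore knows, to within $r'$, how many the other owners have supplied.

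\begin{proof}
Let $g=16(r'+1)$. If $g>p$ there is nothing to prove, so assume $g\le p$. Choose locations $y,z$ with $k(y,z)\le1/2$, and let $D_v$ consist of copies of $y$. A summary with a fraction $\varphi$ of its points at $z$ and the rest at $y$ has $\MMD^2=2\varphi^2(1-k(y,z))\ge\varphi^2$.

Choose disjoint sets of slots $X$ and $G$, of sizes $p$ and $g$, uniformly at random. Input $0$ has $y$ in the slots of $X$ and $z$ elsewhere. Input $1$ has $y$ in the slots of $X\cup G$ and $z$ elsewhere. Both have optimal $\MMD^2$ equal to $0$. Let $Y_G$ be the number of accessed points in $G$. Let $\mathcal E$ be the event that at most $p-r'-1$ points outside $G$ are accessed. This event is determined by the view of the owners outside $G$.

On input $1$, the error bound gives $\E\varphi\le1/2$. So at least $p/2$ points of $X\cup G$ are accessed in expectation. Given $X\cup G$, the set $G$ is a uniform subset of it, independent of the run. Hence $\E Y_G\ge\frac{g}{p+g}\cdot\frac p2\ge g/4$. Since $Y_G\le g$, we have $Y_G\ge g/8=2(r'+1)$ with probability at least $1/8$. At most $p+r'$ points are accessed in all, so $\PP_1(\mathcal E)\ge1/8$.

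On input $0$, the event $\mathcal E$ forces $Y_G\ge r'+1$. Given $X$, the set $G$ is a uniform subset of the other $N-p$ slots, independent of the run. At most $2p$ of those slots are accessed. For a large enough $C_1$,
\[
\PP_0(\mathcal E)\le\binom{g}{r'+1}\Big(\frac{2p}{N-p}\Big)^{r'+1}\le\Big(\frac{32ep}{N-p}\Big)^{r'+1}\le\frac{e^{-g}}{16}.
\]

For fixed $X$ and $G$, the two inputs differ only in the $g$ slots of $G$. Apply \eqref{eq:group} to the owners outside $G$, and average over $X$ and $G$. Since $\epsilon\le1$,
\[
\frac18\le e^{\epsilon g}\Big(\frac{e^{-g}}{16}+\frac\delta\epsilon\Big)\le\frac1{16}+\frac{\delta e^{\epsilon g}}{\epsilon}.
\]
Thus $16(r'+1)=g\ge\epsilon^{-1}\ln(\epsilon/(16\delta))$.
\end{proof}

\end{document}
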